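# A limit to the unimodality of rank data models based on sorting algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The insertion sort rank (ISR) model of Biernacki and Jacques has its reference rank as unique global mode. Classical rank data models are moreover strongly unimodal: the probability never falls when two neighbouring objects are put back in order. It is shown that this property cannot be obtained by changing the sorting algorithm, as long as no comparison is deducible from earlier answers. For every fixed reliability $\pi\in(\frac12,1)$, every large enough number $m$ of objects and every such algorithm, some rank is exponentially (in $m$) more probable than a rank lying between it and the reference rank. The exponential order is best possible and is attained by insertion sort. The ISR model itself is strongly unimodal only for $m\le3$ and has exponentially many local modes. For fixed $\pi$ and growing $m$, its total variation distance to the strongly unimodal distributions with the same reference rank tends to one.

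*Key words and phrases.* Full rank data, sorting process, strong unimodality, decision tree, entropy.

## 1 Introduction

A model for rank data is usually interpreted through a central rank, around which the answers of the judges are scattered. This interpretation presumes that a rank becomes more probable as it approaches the centre. The present paper asks whether a judge who sorts with unreliable comparisons can produce such a distribution.

We use the *ordering* representation $x=(x_1,\ldots,x_m)\in\mathscr P_m$, where $x_i$ is the object in position $i$. The Kendall distance $K(x,\mu)$ counts the pairs of objects on which $x$ disagrees with the reference rank $\mu$. Two ranks are neighbours on the permutation polytope if they differ by an exchange of two consecutive positions. A distribution is *strongly unimodal* about $\mu$ if moving to a neighbour closer to $\mu$ never lowers the probability [6, 8]. With $\mu=(1,2,3,4)$, for example, $(2,1,4,3)$ must be at least as probable as $(2,4,1,3)$.

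This is one of the properties by which Critchlow, Fligner and Verducci [6] classify rank data models. It holds for the Mallows Φ model [13], and for the Bradley–Terry–Mallows and Plackett–Luce models with scores ordered by $\mu$. It is implied by *complete consensus*, which makes the same demand for an exchange of any two positions.

A more recent class of models describes the judge as running a sorting algorithm. Biernacki and Jacques [3] introduced it with insertion sort. They proved that $\mu$ is the unique most probable rank, and suggested studying the properties of the models given by other algorithms. El Mesaoudi-Paul, Hüllermeier and Busa-Fekete [7] developed likelihood inference for insertion sort and Quicksort with pair-dependent probabilities. The disorder left by unreliable comparisons has also been analysed for particular algorithms, such as Quicksort [1, 9] and merge sort [10]. We know of no earlier result on the strong unimodality of these models, even for insertion sort.

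One may therefore ask how far the unimodality result of [3] can be improved, by a finer analysis or by a better algorithm. We show that the global mode is $\mu$ for every algorithm without deducible comparisons. We then show that, for fixed reliability and many objects, all these algorithms violate strong unimodality by an exponential factor.

Section 2 defines the models and lists the results. Section 3 builds the ranks behind the lower bound. Section 4 illustrates the results on models fitted in [3], and Section 5 discusses what remains open. The other formal statements and proofs are in the appendices.

## 2 Rank data models based on an arbitrary sorting algorithm

### 2.1 The algorithms under consideration

A sorting algorithm is *non-redundant* if it never asks a comparison whose result follows from earlier answers by transitivity, and stops when the answers determine a full rank. Its output therefore agrees with all the answers. Insertion sort, binary insertion, merge sort and Quicksort are non-redundant, and any other comparison sort becomes so when it skips deducible comparisons. The algorithm may be randomized, and may be designed for the values of $m$ and $\pi$ at hand.

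The stochastic assumptions are those of [3]. The presentation order $y$ is uniform on $\mathscr P_m$. Each answer agrees with $\mu$ with probability $\pi\in(\frac12,1)$, independently of everything else. We write $\mathrm p(x)$ for the probability of the output $x$.

### 2.2 Measuring the lack of strong unimodality

Write $x\preceq x'$ if every pair of objects misordered in $x$ is misordered in $x'$. Equivalently, $x$ lies on a shortest path of the polytope from $x'$ to $\mu$ [4, Chap. 3]. The *defect* of the model is

$$\Delta=\max_{x\preceq x'}\ \log_2\frac{\mathrm p(x')}{\mathrm p(x)}\ \ge 0 .$$

The model is strongly unimodal if and only if $\Delta=0$.

### 2.3 Properties of the models

The following properties are stated precisely and proved in Appendix C. All algorithms are non-redundant, and $\frac12<\pi<1$ throughout.

- *Mode and anti-mode.* For every algorithm, $\mu$ is the unique most probable rank and its reverse is the unique least probable one (Proposition 2).

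- *Universal lower bound.* This is the main result. For $m\ge m_0(\pi)$, every algorithm admits ranks $x\preceq x'$ with
$$\mathrm p(x')\ \ge\ \Big(\frac{\pi}{1-\pi}\Big)^{(2\pi-1)m/100}\,\mathrm p(x).$$
Strong unimodality and complete consensus are then impossible (Proposition 3).

- *Sharpness.* For insertion sort, no ratio of two probabilities exceeds $(\pi/(1-\pi))^{2m-2}$. For fixed $\pi$, the smallest possible defect is thus of order exactly $m$ (Proposition 4).

- *Few objects.* For each $m\ge7$, no algorithm is strongly unimodal when $\pi$ is close enough to $\frac12$ (Proposition 5).

- *Local modes of ISR.* The ISR model has at least $2^{\lfloor (m+1)/5\rfloor}$ strict local modes, and is strongly unimodal exactly when $m\le3$ (Proposition 6).

- *Typical ranks of ISR.* For fixed $\pi$ and $m\to\infty$, one observed rank distinguishes ISR from all strongly unimodal distributions about $\mu$, with error probability tending to zero (Proposition 7).

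## 3 Construction of the ranks behind the lower bound

From now on the objects are labelled so that $\mu=e=(1,\ldots,m)$, and logarithms are to base 2. Put

$$F(x)=m!\,\mathrm p(x),\qquad \lambda=\log\frac{\pi}{1-\pi}.$$

An index $i$ is an *ascent* of $x$ if $x_i<x_{i+1}$, and a *descent* otherwise.

### 3.1 A chain of ranks leading to the mode

Objects in consecutive output positions must have been compared, so every descent records an error. We alternate a move that removes descents with a move towards $e$, as in

$$(4,3,2,1)\ \longrightarrow\ (2,4,1,3)\ \longrightarrow\ (2,1,4,3).$$

The first move raises the probability for every algorithm. The second can divide it by at most $2^\Delta$.

The chain starts from a rank built from colours. For $c\in\{1,\ldots,R\}^m$, let $x(c)$ be the rank such that, for $i<j$, $x(c)_i<x(c)_j$ if and only if $c_i<c_j$. For uniform $c$, this is the $R$-shuffle of [2] with ties broken in reverse. Let

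$$Z_R=R^{-m}\sum_c F(x(c)).$$

**Proposition 1.** *For every non-redundant algorithm and every integer $R$ with $2\le R\le m$,*

$$\log F(e)\ \ge\ \log Z_R+\frac{\lambda m}{2}\Big(\log\frac mR-2\Big)-\Delta\log m. \tag{3.1}$$

*Proof.* Let $B$ be a partition of $\{1,\ldots,m\}$ into $|B|$ intervals. Let $\ell_B$ be the rank that lists the intervals in increasing order and the objects of each interval in decreasing order.

Choose $c$ with $F(x(c))\ge Z_R$. The objects occupying the positions of one colour form an interval, and $x(c)$ lists them in decreasing order. These intervals form a partition $B_0$ with $|B_0|\le R$ and $\ell_{B_0}\preceq x(c)$. Hence $\log F(\ell_{B_0})\ge\log Z_R-\Delta$.

Given $B$, split each interval, of size $k$ say, into its $\lfloor k/2\rfloor$ lower and $\lceil k/2\rceil$ upper objects. Discard empty parts and call the result $B'$. Obtain a rank $s_B$ from $\ell_B$ by rearranging each interval as follows: alternate lower and upper objects, begin with a lower one if there is any, and keep both parts decreasing. This creates $\lfloor k/2\rfloor$ ascents in the interval.

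Every pair of *positions* inverted in $s_B$ is inverted in $\ell_B$, and $s_B$ has at least $(m-|B|)/2$ fewer descents. Proposition 2 gives $\log F(s_B)\ge\log F(\ell_B)+\lambda(m-|B|)/2$. Every pair of *objects* misordered in $\ell_{B'}$ is misordered in $s_B$, so $\ell_{B'}\preceq s_B$. Therefore

$$\log F(\ell_{B'})\ge\log F(\ell_B)+\frac\lambda2(m-|B|)-\Delta .$$

Apply this $n=\lfloor\log(m/R)\rfloor$ times, starting from $B_0$. After $j$ steps there are at most $R2^j$ intervals, and $\sum_{j<n}(m-R2^j)\ge(n-1)m$. The loss $\Delta$ has been incurred $n+1\le\log m$ times. Finally, $e$ is at least as probable as the last rank of the chain. □

### 3.2 Choosing the starting point

Lemma 1 gives $\log F(e)\le\log(2\pi)\,m\log m$. Suppose that half of the comparisons are wrong at the start of the chain. For an algorithm making $m\log m$ comparisons, the resulting lower bound (3.1) has exactly this leading term when $\Delta=0$, so no contradiction appears.

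Lemmas 2 and 3 supply the missing margin. They use an auxiliary judge whose answers favour the order of the colours with a small bias $\delta$. This judge reveals the colours so slowly that $R=m^{O(\delta^2)}$ colours suffice. The bound on $\log Z_R$ then improves by a term of order $\delta\,m\log m$, while shortening the chain costs only $O(\delta^2m\log m)$.

## 4 Numerical illustration

Three data sets in [3] have $m=4$. By Proposition 6, each fitted ISR distribution has a second local mode $x'=(\mu_2,\mu_4,\mu_1,\mu_3)$, at Kendall distance 3 from $\mu$. Table 1 compares it with its neighbour $x=(\mu_2,\mu_1,\mu_4,\mu_3)$, at distance 2. The probabilities come from formula (B.3).

*Table 1: A second local mode in the ISR models fitted in [3, Table 4].*

| data set | $\hat\mu$ | $\hat\pi$ | $\mathrm p(\hat\mu)$ | $x$ | $\mathrm p(x)$ | $x'$ | $\mathrm p(x')$ |
|---|---|---|---|---|---|---|---|
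| Football | (1,2,4,3) | 0.834 | 0.416 | (2,1,3,4) | 0.0165 | (2,3,1,4) | 0.0196 |
| Cinema | (4,3,2,1) | 0.723 | 0.213 | (3,4,1,2) | 0.0313 | (3,1,4,2) | 0.0329 |
| Rugby | (2,4,1,3) | 0.681 | 0.162 | (4,2,3,1) | 0.0356 | (4,3,2,1) | 0.0368 |

With four objects the effect is mild. Proposition 7 shows that it affects almost all of the probability mass when $m$ is large.

## 5 Discussion

The global unimodality found in [3] extends to every non-redundant sorting algorithm. For fixed reliability and many objects, strong unimodality holds for none of them. Insertion sort has the smallest possible defect up to a factor depending only on $\pi$.

Non-redundancy cannot simply be dropped. A judge who compares all pairs, and starts again until the answers are transitive, generates the Mallows Φ model [13].

The results have three limits. First, the proof of Proposition 3 gives no useful value of $m_0(\pi)$, and Proposition 5 covers small $m$ only for low reliability. Second, the exponents in Propositions 3 and 4 differ by a factor of order $2\pi-1$, so the optimal dependence on $\pi$ near $\frac12$ is open. Third, the ranks built in Section 3 may have very small probability. We have proved a separation in total variation only for insertion sort, and do not know whether it holds for every non-redundant algorithm.

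## A. Notation for the proofs

Put

$$\varepsilon=1-\pi,\quad t=2\pi-1,\quad \omega=\pi/\varepsilon=2^\lambda,\quad \gamma=-\log\big(2\sqrt{\pi\varepsilon}\big),\quad M=m\log m .$$

Then

$$\log(2\pi)=\frac\lambda2-\gamma,\qquad 2t\le\lambda,\qquad \frac{t\lambda}4\le\gamma\le\frac{t\lambda}2. \tag{A.1}$$

The inequalities follow from the series $\gamma\ln2=\sum_{k\ge1}t^{2k}/(2k)$ and $t\lambda\ln2=\sum_{k\ge1}2t^{2k}/(2k-1)$.

Let $w(a,b)=\pi$ if $a<b$, and $w(a,b)=\varepsilon$ otherwise. Let $\mathrm{des}(x)$ be the number of descents of $x$, and let $\mathrm{Inv}(x)=\{(i,j):i<j,\ x_i>x_j\}$ be its set of inverted pairs of positions. Shannon entropy is denoted by $H$.

## B. The distribution generated by a sorting algorithm

Call the $m$ places of the presentation order *slots*. A deterministic non-redundant algorithm is a binary decision tree that compares slots. Each internal node has two children, and there is exactly one leaf for each ordering $z\in\mathscr P_m$ of the slots.

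Let $\Gamma_z$ be the graph on the output positions in which $i<j$ are joined if slots $z_i$ and $z_j$ are compared on the way to leaf $z$. Its number of edges $|\Gamma_z|$ is the depth of the leaf, so $\sum_z2^{-|\Gamma_z|}=1$. Each pair $(i,i+1)$ is an edge, since otherwise exchanging $z_i$ and $z_{i+1}$ would give a second ordering consistent with the answers.

Given $x$ and $z$, exactly one presentation order makes leaf $z$ output $x$. Hence

$$F(x)=\sum_{z\in\mathscr P_m}\ \prod_{(i,j)\in\Gamma_z}w(x_i,x_j). \tag{B.1}$$

For a randomized algorithm, $F$ is an average of such expressions over trees.

In the insertion sort of [3], each new object scans the current list from the front. Thus $z_i$ is the arrival time of the object that ends in position $i$, and for $i<j$,

$$(i,j)\in\Gamma_z\iff z_i<z_j,\ \text{ or }\ j\text{ is the first position after }i\text{ with }z_j<z_i. \tag{B.2}$$

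Exchanging the first two arrival times does not change the graph, as in [3, Lemma 1].

For $m=3$, the edge $13$ is absent exactly when the last arrival goes to the front. Writing $w_{ij}=w(x_i,x_j)$, we get $F=w_{12}w_{23}(2+4w_{13})$.

For $m=4$, the 24 leaves form 12 classes under the exchange of the first two arrivals. Table 2 lists their graphs.

*Table 2: Edges other than 12, 23 and 34 for insertion sort with $m=4$.*

| position of the fourth arrival | third arrival inserted in front (one class) | otherwise (two classes) |
|---|---|---|
| 1 | none | 24 |
| 2 | 13 | 13, 14 |
| 3 | 13, 24 | 13, 14, 24 |
| 4 | 14, 24 | 13, 14, 24 |

Consequently, for $m=4$,

$$F=2w_{12}w_{23}w_{34}\big(1+2w_{24}+w_{13}+2w_{13}w_{14}+w_{14}w_{24}+w_{13}w_{24}+4w_{13}w_{14}w_{24}\big). \tag{B.3}$$

## C. Formal statements of the properties and their proofs

**Proposition 2.** *(Mode and anti-mode.) For every non-redundant algorithm, $\mathrm{Inv}(x)\subset\mathrm{Inv}(x')$ implies*

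$$\mathrm p(x)\ge\omega^{\mathrm{des}(x')-\mathrm{des}(x)}\,\mathrm p(x').$$

*In particular, $e$ is the unique most probable rank and $\bar e=(m,\ldots,1)$ is the unique least probable one.*

*Proof.* Replace $x'$ by $x$ in a term of (B.1). No factor decreases. Each lost descent is an edge of $\Gamma_z$, and its factor is multiplied by $\omega$. For the last claim, all probabilities are positive, $e$ is the only rank without a descent, and $\bar e$ is the only rank without an ascent. □

**Proposition 3.** *(Universal lower bound.) For each $\pi\in(\frac12,1)$ there is $m_0(\pi)$ such that every non-redundant algorithm on $m\ge m_0(\pi)$ objects, deterministic or randomized, satisfies*

$$\Delta\ge\frac{(2\pi-1)\,m}{100}\,\log\frac\pi{1-\pi}.$$

*Proof.* Take $R$ from Lemma 3, and insert Lemmas 1 and 3 into (3.1). Uniformly over the algorithms,

$$\Big(\frac\lambda2-\gamma\Big)M\ \ge\ \Big(-\gamma+\frac{5t\lambda}{288}\Big)M+\frac\lambda2\Big(1-\frac{t^2}{72}\Big)M-\Delta\log m-o(M).$$

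Since $t^2\le t$, this gives

$$\frac\Delta m\ge\frac{5t\lambda}{288}-\frac{t\lambda}{144}-o(1)=\frac{t\lambda}{96}-o(1). \qquad\square$$

**Proposition 4.** *(Sharpness.) For the ISR model, $\mathrm p(x')\le\omega^{2m-2}\,\mathrm p(x)$ for all $x,x'$. In particular, $\Delta\le2\lambda(m-1)$.*

*Proof.* The $j$ possible insertions of the $j$th arrival use $1,2,\ldots,j-1,j-1$ comparisons. Thus $F(e)=\prod_{j=2}^mf_j(\pi)$ and $F(\bar e)=\prod_{j=2}^mf_j(\varepsilon)$, where

$$f_j(u)=u+\cdots+u^{j-1}+u^{j-1}=\frac{u+(1-2u)u^{j-1}}{1-u}.$$

We have $f_j(\pi)\le\omega$ and $f_j(\varepsilon)\ge\omega^{-1}$. Proposition 2 completes the proof. □

**Proposition 5.** *(Few objects.) For each $m\ge7$ there is $\pi_0(m)>\frac12$ such that no non-redundant algorithm is strongly unimodal at any $\pi\in(\frac12,\pi_0(m))$.*

*Proof.* Let $g_{ij}$ be the probability that $(i,j)\in\Gamma_z$ when the answers are fair coin tosses. Thus $g_{i,i+1}=1$. By (B.1),

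$$F(x)=1+t\sum_{i<j}g_{ij}\,\mathrm{sgn}(x_j-x_i)+O(t^2),$$

with an implied constant depending only on $m$.

For $i<m$, take a rank $x'$ with $(x'_i,x'_{i+1})=(m,1)$, and exchange these two objects to obtain $x\preceq x'$. Then $F(x)-F(x')=2th_i+O(t^2)$, where

$$h_i=1+\sum_{k<i}(g_{k,i+1}-g_{k,i})+\sum_{k>i+1}(g_{i,k}-g_{i+1,k}).$$

Summing over $i$, the differences telescope:

$$\sum_{i<m}h_i=d_1+d_m-(m-1),$$

where $d_1$ and $d_m$ are the expected degrees of positions $1$ and $m$.

We bound these degrees by the doubling weights familiar from tournament arguments [12, §5.3.3]. Give each slot weight 1. Double its weight whenever it is declared to come first in a comparison, and set the weight to zero whenever it is declared to come second. Under fair answers, each weight is a martingale. At the end only the first slot has nonzero weight, so $\mathbb E\,2^{\deg(1)}=m$. Jensen's inequality gives $d_1\le\log m$, and likewise $d_m\le\log m$.

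For $m\ge7$, some $h_i$ is therefore at most $(2\log m-m+1)/(m-1)<0$. This bound does not depend on the algorithm, so $F(x)<F(x')$ for all $t$ below a threshold depending only on $m$. □

**Proposition 6.** *(Local modes of ISR.) For every $\pi\in(\frac12,1)$, at least $2^{\lfloor(m+1)/5\rfloor}$ ranks are strictly more probable under ISR than all their neighbours. The model is strongly unimodal if and only if $m\le3$.*

*Proof.* Consider the windows of positions $5k+1,\ldots,5k+4$, for $0\le k<\lfloor(m+1)/5\rfloor$. Starting from $e$, rearrange any selection of these windows in the pattern $(2,4,1,3)$. We show that each resulting rank is a strict local mode.

*Exchange at an ascent.* The labels of the two objects differ by at most 2. When there is an intermediate object, it is not in a position next to the pair. The exchange makes the edge $(i,i+1)$ wrong, and corrects at most one other pair of positions, which is not consecutive. So no term of (B.1) increases. The term in which every arrival goes to the front has only the edges $(j,j+1)$, and it decreases strictly.

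*Exchange at a descent.* This turns one window from $(2,4,1,3)$ into $(2,1,4,3)$, and affects only the factors inside that window. In (B.1), fix the arrival times of all positions outside the window, and sum over the 24 assignments of the four remaining times.

By (B.2), the edges between outside positions do not depend on the assignment. All edges with exactly one end in the window have factor $\pi$. Their number depends on the assignment only through objects that pass all earlier objects of the window and then meet an earlier object to its right. So, up to a common positive factor, the edges not inside the window contribute

$$\prod_{k=2}^4a_k^{\,\mathbf 1\{\text{the }k\text{th arrival in the window is placed last among the first }k\}},$$

where each $a_k\in\{\pi,1\}$ is fixed by the conditioning. Summing over the order of the first two arrivals gives the common factor $1+a_2$ and leaves the 12 classes of Table 2.

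For each class, take the product of the factors inside the window before the exchange, subtract the product after it, and divide by $\pi\varepsilon(\pi-\varepsilon)$. The result is:

- $1$ for the class with no further edge, which carries neither $a_3$ nor $a_4$;
- $0$ for the six classes containing exactly one of the edges 13 and 24;
- $-\pi\varepsilon$ for the class with the edges 13 and 24 only;
- $-\pi^2\varepsilon$ for each of the four classes with all three edges.

Since $a_3,a_4\le1$, the weighted sum is at least

$$1-\pi\varepsilon-4\pi^2\varepsilon\ge1-\tfrac14-\tfrac{16}{27}>0.$$

So this exchange also lowers the probability.

For $m\ge4$ we have found a strict local mode other than $e$, which excludes strong unimodality. For $m=3$, the values of $F$ at Kendall distances $0,1,2,3$ are

$$\pi^2(2+4\pi),\quad \pi\varepsilon(2+4\pi),\quad \pi\varepsilon(2+4\varepsilon),\quad \varepsilon^2(2+4\varepsilon),$$

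and they decrease. The cases $m\le2$ are immediate. □

**Proposition 7.** *(Typical ranks of ISR.) Let $\mathscr U_m$ be the set of distributions on $\mathscr P_m$ that are strongly unimodal about $e$. For fixed $\pi\in(\frac12,1)$, there are randomized tests of ISR$(e,\pi)$ against $\mathscr U_m$, based on one rank, whose error probabilities tend to zero uniformly over $\mathscr U_m$ as $m\to\infty$. In particular,*

$$\inf_{q\in\mathscr U_m}d_{\mathrm{TV}}\big(\mathrm{ISR}(e,\pi),q\big)\longrightarrow1 .$$

*Proof.* Use the values $v_i$ and the statistics $T_\varphi$ defined before Lemma 4. Divide $[0,1]$ into $L$ equal cells and fix $\eta>0$. Let $\psi(u,v)=1$ if $u$ and $v$ lie in the same cell and $|u-v|\ge\eta$, and let $\psi(u,v)=0$ otherwise.

*Under $q\in\mathscr U_m$.* The function $\varphi(u,v)=|u-v|-\eta\psi(u,v)$ is symmetric and takes values in $[0,1]$. By telescoping,

$$T_\varphi=v_m-v_1-\eta T_\psi\le1-\eta T_\psi .$$

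By Lemma 4, for every fixed $\beta>0$ the event $T_\psi\ge\beta m$ has probability tending to zero, uniformly in $q$.

*Under ISR.* Fix $\alpha>0$. We find $L,\eta,\beta$ for which this event has probability at least $1-3\alpha-o(1)$. Call $i$ a *level step* if $v_i$ and $v_{i+1}$ lie in the same cell. Given the leaf $z$, the vector $v$ has density proportional to $\prod_{(i,j)\in\Gamma_z}w(v_i,v_j)$.

By Lemma 5 and Markov's inequality, $|\Gamma_z|\le Cm/\alpha$ with probability at least $1-\alpha$. In that case at least $m/2$ positions have degree at most $d=4C/\alpha$. Among them we can choose at least $(m/2-1)/(d+1)$ positions, all smaller than $m$, no two of which are joined. Given the other values, their values are independent, with densities at least $\omega^{-d}$. Each is therefore a level step with conditional probability at least $\omega^{-d}/L$. With probability at least $1-\alpha-o(1)$ there are thus at least $c_1m/L$ level steps, where $c_1>0$ depends only on $\pi$ and $\alpha$.

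Call a level step *isolated* if no other edge at either of its ends joins two values of the same cell. Given $z$ and the cells of all values, the density factorizes over the components of the graph of same-cell edges. The isolated steps are therefore independent ascents with probability $\pi$. Their signs sum to $t$ times their number, up to $o(m)$ in probability.

By Lemma 5, with probability at least $1-2\alpha$, at most $2Cm/(\alpha L^2)$ level steps are not isolated and at most $C\eta m/\alpha$ steps have $|v_{i+1}-v_i|<\eta$. Hence, with probability at least $1-3\alpha-o(1)$,

$$\frac{T_\psi}m\ \ge\ \frac{tc_1}{L}-\frac{4C}{\alpha L^2}-\frac{C\eta}\alpha-o(1).$$

Choose $L$ large and then $\eta$ small, so that the constant on the right is positive, and let $\beta$ be half of it. Letting $\alpha$ tend to zero slowly enough with $m$ gives the tests. □

## D. Lemmas

The first lemma is the concavity bound for exponentially weighted code lengths, in the manner of [5].

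**Lemma 1.** *For every non-redundant algorithm, $\log F(e)\le(\lambda/2-\gamma)M$.*

*Proof.* It suffices to treat one tree. Put $a=\log(1/\pi)\in(0,1)$. By concavity and $\sum_z2^{-|\Gamma_z|}=1$,

$$F(e)=\sum_z\big(2^{-|\Gamma_z|}\big)^a\le(m!)^{1-a}.$$

Now $1-a=\log(2\pi)=\lambda/2-\gamma$ and $\log m!\le M$. □

For the next lemma, fix a tree, an integer $r\ge2$ and $\delta\in(0,\frac12]$. Give the *slots* independent uniform colours $c\in\{1,\ldots,r\}^m$. The *auxiliary judge* answers a comparison between different colours according to their order with probability $(1+\delta)/2$. Between equal colours, the judge tosses a fair coin. Given $c$, the answers are independent.

Let $D$ and $S$ be the expected numbers of comparisons between different colours and between equal colours, respectively. Put

$$\iota=\tfrac{1+\delta}2\log(1+\delta)+\tfrac{1-\delta}2\log(1-\delta).$$

A biased answer has entropy $1-\iota$. The binary entropy at $u$ is at least $4u(1-u)$, so $0<\iota\le\delta^2$.

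**Lemma 2.** *For every tree, $S+(1-\iota)D\le M$ and*

$$S\le\frac{2\log m}{\log r}\Big(\iota D+m\log(1+4\log m)\Big)+\log(m+1).$$

*Proof.* Let $z$ be the leaf reached by the auxiliary judge. The chain rule gives

$$H(z\mid c)=S+(1-\iota)D,$$

and this is at most $\log m!\le M$. In particular $S+D\le2M$. The entropy of $z$ is at most its expected depth $S+D$. So the mutual information of $c$ and $z$ is at most $\iota D$, that is,

$$H(c\mid z)\ge m\log r-\iota D. \tag{D.1}$$

Call a slot *marked* if it is compared with a slot of its own colour, and let $N$ be the number of marked slots. We first bound $\mathbb EN$. Let each marked slot point to the first slot of its own colour with which it was compared.

Given $z$, a slot that took part in $k$ comparisons has at most $k+1$ possible pointers, counting the absence of one. By concavity, the pointers have conditional entropy at most

$$m\log\big(1+2(S+D)/m\big)\le m\log(1+4\log m).$$

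The colour is constant on each component of the pointer graph, and there are at most $m-N/2$ components. Hence

$$H(c\mid z)\le m\log(1+4\log m)+(m-\mathbb EN/2)\log r .$$

Together with (D.1), this gives

$$\mathbb EN\le\frac2{\log r}\Big(\iota D+m\log(1+4\log m)\Big). \tag{D.2}$$

We next bound $S$ in terms of $\mathbb EN$. Draw in advance the table $W$ of answers for all pairs of slots with different colours. Given $(c,W)$, only the fair tosses are random, so $H(z\mid c,W)=S$.

Let $U$ list the marked slots in their output order. The output agrees with every answer, so $(c,W,U)$ allows the run to be replayed and determines $z$. There are at most $m^N$ lists of length $N$. Therefore

$$S\le H(U)\le\log(m+1)+\mathbb EN\,\log m,$$

and (D.2) completes the proof. □

**Lemma 3.** *Fix $\pi\in(\frac12,1)$. For large $m$ there is an integer $R$ with $2\le R\le m^{t^2/72+o(1)}$ such that, uniformly over all non-redundant algorithms,*

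$$\log Z_R\ge\Big(-\gamma+\frac{5t\lambda}{288}-o(1)\Big)M .$$

*Proof.* Since $Z_R$ is linear in $F$, it suffices to treat one tree. Take

$$\delta=t/12,\qquad r=\lceil m^{2\iota}\rceil,\qquad b=\lceil\log m\rceil,\qquad R=rb.$$

The bound on $R$ follows from $\iota\le t^2/144$.

By (B.1), $Z_R=\sum_z\mathbb E\prod_{(i,j)\in\Gamma_z}w(c_i,c_j)$, where the colours are independent and uniform. Regard a colour as a pair, ordered lexicographically, made of a coarse colour in $\{1,\ldots,r\}$ and a fine colour in $\{1,\ldots,b\}$.

For an edge whose ends have equal coarse colours, the mean of $\log w$ over the fine colours is $\log\theta$, where $\theta=\sqrt{\pi\varepsilon}\,2^{-\lambda/(2b)}$. Jensen's inequality over the fine colours gives

$$Z_R\ge\sum_z\mathbb E\big[\pi^{n_+}\varepsilon^{n_-}\theta^{n_0}\big].$$

Here $n_+$, $n_-$ and $n_0$ count the edges along which the coarse colour increases, decreases and stays equal.

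For each $z$, the expectation is unchanged if the independent coarse colours are attached to the slots instead of the positions. Given these colours, the auxiliary judge reaches $z$ with probability $(\frac{1+\delta}2)^{n_+}(\frac{1-\delta}2)^{n_-}2^{-n_0}$. Thus

$$Z_R\ge\mathbb E_{\rm aux}\Big[\Big(\frac{2\pi}{1+\delta}\Big)^{n_+}\Big(\frac{2\varepsilon}{1-\delta}\Big)^{n_-}(2\theta)^{n_0}\Big].$$

We have $\mathbb E_{\rm aux}\,n_\pm=\frac{1\pm\delta}2D$ and $\mathbb E_{\rm aux}\,n_0=S$. A second use of Jensen's inequality yields

$$\log Z_R\ge-\gamma(S+D)+\Big(\frac{\delta\lambda}2-\iota\Big)D-\frac{\lambda S}{2b}. \tag{D.3}$$

The last term is $O(m)$.

By Lemma 2 and the choice of $r$, we have $S+D\le M+\iota D$ and $S\le D+O(m\log\log m)$. Together these give

$$S+D\le M-(M-2D)_++\iota D+o(M).$$

Substituting in (D.3), and putting $\kappa=\delta\lambda/2-\iota(1+\gamma)$, we obtain

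$$\log Z_R\ge-\gamma M+\gamma(M-2D)_++\kappa D-o(M).$$

By (A.1), both $t^2$ and $t^2\gamma$ are at most $t\lambda/2$. Hence

$$\kappa\ge\frac{t\lambda}{24}-\frac{t\lambda}{144}=\frac{5t\lambda}{144}.$$

For every $D\ge0$, the sum $\gamma(M-2D)_++\kappa D$ is at least $\min(\gamma,\kappa/2)M$. Since $\gamma\ge t\lambda/4$, this is at least $5t\lambda M/288$. □

For the last two lemmas, let $u_1<\cdots<u_m$ be uniform order statistics on $[0,1]$, independent of everything else. Call $u_a$ the *value* of object $a$, and put $v_i=u_{x_i}$. For a symmetric function $\varphi:[0,1]^2\to[0,1]$, let

$$T_\varphi=\sum_{i<m}\mathrm{sgn}(v_{i+1}-v_i)\,\varphi(v_i,v_{i+1}).$$

**Lemma 4.** *If the distribution of $x$ is strongly unimodal about $e$, then $\mathbb P(T_\varphi\le-a)\le2\exp(-a^2/(4m))$ for all $a>0$.*

*Proof.* Consider the $k\le m/2$ terms with $i$ odd. Condition on the unordered pairs $\{v_i,v_{i+1}\}$ and on any unpaired value. This fixes the coefficients $\varphi(v_i,v_{i+1})$. By strong unimodality, the signs then have a coordinatewise nondecreasing probability function on $\{-1,1\}^k$.

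Harris's inequality [11] states that a nondecreasing and a nonincreasing function are nonpositively correlated under the uniform distribution on the cube. So the probability that these terms sum to at most $-a/2$ is no larger than for independent fair signs. By Hoeffding's inequality, it is at most $\exp(-a^2/(8k))$. The same argument applies to the terms with $i$ even. □

**Lemma 5.** *There is $C=C(\pi)$ such that, for insertion sort, every $\eta>0$ and every division of $[0,1]$ into $L$ equal cells:*

- *the expected number of edges of $\Gamma_z$ is at most $Cm$;*
- *the expected number of edges whose values differ by less than $\eta$ is at most $C\eta m$;*
- *the expected number of two-edge paths with all three values in one cell is at most $Cm/L^2$.*

*Proof.* Listed by arrival time, the values are independent and uniform. Condition on them, and consider arrivals $k$ and $k+n$. Let $J$ be the number of objects in front of arrival $k$ when arrival $k+n$ begins its scan. The newcomer passes these objects with probability at most $\pi^J$.

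Each of the $n-1$ intermediate arrivals goes to the front with conditional probability at least $\varepsilon$. So the two objects are compared with probability at most

$$(1-\varepsilon+\varepsilon\pi)^{n-1}=\rho^{n-1},\qquad \rho=1-\varepsilon^2 .$$

Two specified comparisons, with time differences $n$ and $n'$, therefore both occur with conditional probability at most $\rho^{(n-1)/2}\rho^{(n'-1)/2}$.

Two given values differ by less than $\eta$ with probability at most $2\eta$, and three given values share a cell with probability $L^{-2}$. Summing the geometric series proves the three bounds. □
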